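\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\newcommand{\qed}{\quad\hbox{\vrule width 4pt height 6pt depth 1.5pt}}

\begin{document}

\title{On Recovery of Sparse Signals via $\ell_1$ Minimization:\\
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the theorem of Cai,
Xu and Zhang that $\ell_1$ minimization recovers sparse signals stably
when $\delta_{1.5k}+\theta_{k,1.5k}<1$. Earlier proofs write the tail of
the error as a sum or a convex combination of sparse vectors. Here the
tail is left whole, and restricted orthogonality is applied once, to a
single vector of signs. The argument covers the noiseless case, the
Dantzig selector and the $\ell_2$ constraint. It needs only the sharp
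condition $\delta_k+\theta_{k,k}<1$ of Cai and Zhang, and its constants
are no larger than the original ones. The noiseless error bound is
attained by an explicit family of examples.
\end{abstract}

\section{Introduction}

A basic problem of compressed sensing and high-dimensional regression is
to find a sparse, or nearly sparse, vector $\beta\in\R^p$ from the data
\begin{equation}\label{model}
y=F\beta+z.
\end{equation}
Here $F$ is a known $n\times p$ matrix, typically with $n\ll p$, and $z$
is noise. When $z=0$ the standard estimator is a solution of
\[
(P)\qquad \min\|\gamma\|_1\quad\mbox{subject to}\quad F\gamma=y.
\]
With noisy data the constraint is usually relaxed in one of two ways:
\begin{align*}
(P_1)\qquad &\min\|\gamma\|_1\quad\mbox{subject to}\quad
   \|y-F\gamma\|_2\le\eta,\\
(DS)\qquad &\min\|\gamma\|_1\quad\mbox{subject to}\quad
   \|F^T(y-F\gamma)\|_\infty\le\lambda.
\end{align*}
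The second program is the Dantzig selector of Cand\`es and Tao
\cite{CT07}.

Guarantees for these programs are commonly expressed through the
restricted isometry and orthogonality constants $\delta$ and $\theta$,
which are recalled in Section~\ref{sec:prelim}. Cand\`es and Tao used
the conditions $\delta_k+\theta_{k,k}+\theta_{k,2k}<1$ in \cite{CT05}
and $\delta_{2k}+\theta_{k,2k}<1$ in \cite{CT07}. The main theorem of
Cai, Xu and Zhang \cite[Theorem 3.2]{CXZ}, together with its noisy
versions \cite[Theorems 4.1 and 4.2]{CXZ}, requires only
\begin{equation}\label{old}
\delta_{1.5k}+\theta_{k,1.5k}<1.
\end{equation}
Cai, Wang and Xu \cite{CWXshift} lowered $1.5$ to $1.25$, and Cai and
Zhang \cite{CZ13} reached the sharp condition
\begin{equation}\label{new}
\delta_k+\theta_{k,k}<1.
\end{equation}

The difficulty in these results is to bound $\langle Fu,Fv\rangle$,
where $u$ is a sparse leading part of the error and $v$ is the remaining
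tail. The constant $\theta$ controls only pairs of sparse vectors, and
$v$ is not sparse. In \cite{CXZ} the tail is sorted and cut into blocks,
the blocks are cut into halves or quarters, and neighboring pieces are
compared by an inequality for decreasing sequences. The simplest earlier
proof known to us is that of Xu and Xu \cite{XX}, which follows
\cite{CZ13}. It writes $v$ as a convex combination of $k$-sparse vectors
of controlled size; see also \cite[Lemma 1.1]{CZ14}. Most of its length
goes into this representation, which is built by induction on the
support, with explicit vectors and weights at each step.

In this paper we show that no representation of $v$ is needed. We write
$\langle Fu,Fv\rangle=\langle F^TFu,v\rangle$ and look at the $k$
largest entries of $F^TFu$ outside the support of $u$. Their signs form
one sparse vector, and a two-line estimate shows that a multiple of it
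can replace $v$. The remaining steps are the standard ones of
\cite{CZ13,XX}, and they are written out in full. The resulting proof
uses no blocks, induction, convex geometry or divisibility assumption
on $k$.

Section~\ref{sec:prelim} sets up the notation and proves two elementary
inequalities. The main theorem follows in
Section~\ref{sec:noiseless}, and its versions for bounded error in
Section~\ref{sec:bounded}. Section~\ref{sec:gauss} records the
consequence for Gaussian noise.

\section{Preliminaries}\label{sec:prelim}

A vector is {\it $k$-sparse} if it has at most $k$ nonzero entries. For
$x\in\R^p$, the vector $x_S$ agrees with $x$ on the index set $S$ and is
zero elsewhere. When $S$ indexes $k$ entries of largest magnitude, with
ties broken arbitrarily, we write $x_{\max(k)}=x_S$ and
$x_{-\max(k)}=x_{S^c}$.

Following \cite{CT05}, let $\delta_k$ and, for $k+k'\le p$,
$\theta_{k,k'}$ be the least numbers for which
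\[
(1-\delta_k)\|c\|_2^2\le\|Fc\|_2^2\le(1+\delta_k)\|c\|_2^2,
\qquad
|\langle Fc,Fc'\rangle|\le\theta_{k,k'}\|c\|_2\|c'\|_2
\]
hold whenever $c$ is $k$-sparse, $c'$ is $k'$-sparse, and their supports
are disjoint. Throughout, $k$ is a positive integer with $2k\le p$, as
is implicit in both (\ref{old}) and (\ref{new}), and
\[
\delta=\delta_k,\qquad\theta=\theta_{k,k},\qquad D=1-\delta-\theta.
\]
By definition the constants are nondecreasing in their indices. So,
however $1.5k$ is rounded,
\begin{equation}\label{mono}
\delta\le\delta_{1.5k},\qquad\theta\le\theta_{k,1.5k},
\end{equation}
and (\ref{old}) implies (\ref{new}).

The first inequality is due to Cai and Zhang \cite{CZ13}. The
simplification lies in its proof.

\begin{prop}\label{prop:cross}
Let $u,v\in\R^p$ have disjoint supports. If $u$ is $k$-sparse,
$\|v\|_\infty\le\alpha$ and $\|v\|_1\le k\alpha$, then
\[
|\langle Fu,Fv\rangle|\le\theta\sqrt k\,\alpha\|u\|_2.
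\]
\end{prop}

\noindent{\bf Proof of Proposition~\ref{prop:cross}.}
Put $g=F^TFu$. Among the indices outside the support of $u$, let $T$
consist of $k$ with the largest $|g_i|$, and let
$\tau=\min_{i\in T}|g_i|$. If $v_i\ne0$ and $i\notin T$, then
$|g_i|\le\tau$. Hence
\begin{equation}\label{key}
\begin{split}
|\langle Fu,Fv\rangle|=|\langle g,v\rangle|
&\le\tau\|v\|_1+\sum_{i\in T}(|g_i|-\tau)|v_i|\\
&\le\tau k\alpha+\alpha\sum_{i\in T}(|g_i|-\tau)=\alpha\|g_T\|_1.
\end{split}
\end{equation}
The vector $c=\operatorname{sign}(g_T)$ is $k$-sparse and vanishes on
the support of $u$, so
$\|g_T\|_1=\langle Fu,Fc\rangle\le\theta\sqrt k\,\|u\|_2$. \qed

\medskip\noindent{\bf Remark:}
Inequality (\ref{key}) is classical. It is the easy half of the duality
between the norms $\|x_{\max(k)}\|_1$ and
$\max(\|x\|_\infty,\|x\|_1/k)$, see \cite{Bhatia,GHU}, and is thus the
dual counterpart of the convex representation in \cite{CZ14,XX}. The use
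of $\theta$ to control the largest correlations off a support goes back
to the exceptional sets of Cand\`es and Tao \cite{CT05}, and it also
appears in \cite{YZJZZ}. Our contribution is the observation that these
two facts together replace the decomposition of the tail.

\medskip
The second inequality is the usual consequence of $\ell_1$ minimality,
as in \cite{CRT,CXZ,CZ13}. It does not involve $F$. Given $\beta$ and an
estimate $\hat\beta$, we write from now on
\[
h=\hat\beta-\beta,\qquad u=h_{\max(k)},\qquad v=h_{-\max(k)},
\]
\[
a=\|u\|_2,\qquad b=2k^{-1/2}\|\beta_{-\max(k)}\|_1.
\]

\begin{prop}\label{prop:cone}
If $\|\hat\beta\|_1\le\|\beta\|_1$, then
\[
\|v\|_\infty\le a/\sqrt k,\qquad
\|v\|_1\le\sqrt k\,(a+b),\qquad
\|h\|_2^2\le a(2a+b).
\]
\end{prop}

\noindent{\bf Proof of Proposition~\ref{prop:cone}.}
The $k$ largest entries of $h$ have magnitude at least $\|v\|_\infty$,
which gives the first bound. Let $S$ index the $k$ largest entries of
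$\beta$. By the triangle inequality,
\[
0\ge\|\beta+h\|_1-\|\beta\|_1
 \ge-\|h_S\|_1+\|h_{S^c}\|_1-2\|\beta_{S^c}\|_1.
\]
Since $\|h_S\|_1\le\|u\|_1\le\sqrt k\,a$ and
$\|h_{S^c}\|_1\ge\|v\|_1$, the second bound follows. Finally,
$\|h\|_2^2\le a^2+\|v\|_\infty\|v\|_1\le a^2+a(a+b)$. \qed

\section{Signal Recovery in the Noiseless Case}\label{sec:noiseless}

We first state the theorem to be proved.

\begin{thm}[Cai, Xu and Zhang \cite{CXZ}]\label{thm:cxz}
Let $\beta\in\R^p$ and $y=F\beta$. If
$\delta_{1.5k}+\theta_{k,1.5k}<1$, then every solution $\hat\beta$ of
$(P)$ satisfies
\[
\|\hat\beta-\beta\|_2\le C_0k^{-1/2}\|\beta_{-\max(k)}\|_1,
\qquad
C_0=\frac{2\sqrt2(1-\delta_{1.5k})}{1-\delta_{1.5k}-\theta_{k,1.5k}}.
\]
In particular $\hat\beta=\beta$ whenever $\beta$ is $k$-sparse.
\end{thm}

The two propositions give the following stronger statement directly.

\begin{thm}\label{thm:main}
Let $\beta\in\R^p$ and $y=F\beta$. If $\delta+\theta<1$, then every
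solution $\hat\beta$ of $(P)$ satisfies
\begin{equation}\label{bound}
\|\hat\beta-\beta\|_2\le C_*k^{-1/2}\|\beta_{-\max(k)}\|_1,
\qquad
C_*=\frac{2\sqrt{\theta(1-\delta+\theta)}}{1-\delta-\theta}.
\end{equation}
\end{thm}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
As $\beta$ is feasible, $\|\hat\beta\|_1\le\|\beta\|_1$. By
Proposition~\ref{prop:cone} we may apply Proposition~\ref{prop:cross}
with $\alpha=(a+b)/\sqrt k$, and so
\begin{equation}\label{energy}
\langle Fu,Fh\rangle=\|Fu\|_2^2+\langle Fu,Fv\rangle
\ge(1-\delta)a^2-\theta a(a+b)=a(Da-\theta b).
\end{equation}
Since $Fh=0$, we get $a\le\theta b/D$, which is also true if $a=0$.
Therefore
\[
\|h\|_2^2\le a(2a+b)\le\theta(1-\delta+\theta)\,b^2/D^2. \qed
\]

\noindent{\bf Proof of Theorem~\ref{thm:cxz}.}
By (\ref{mono}), Theorem~\ref{thm:main} applies. Using $\theta<1-\delta$
and then (\ref{mono}) again,
\begin{equation}\label{compare}
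C_*\le\frac{2\sqrt2(1-\delta)}{D}
=2\sqrt2\Big(1+\frac{\theta}{1-\delta-\theta}\Big)\le C_0. \qed
\end{equation}

\medskip\noindent{\bf Remark:}
Equality can occur in (\ref{bound}) for every $k$ and every even $p>2k$.
Let the rows of $F$ be an orthonormal basis of the hyperplane orthogonal
to ${\bf 1}=(1,\dots,1)$. Matrices of this kind serve in
\cite{CWXnew,CZ13} to show the limits of recovery conditions. We have
$F^TF=I-{\bf 1}{\bf 1}^T/p$, so $\delta=\theta=k/p$. Let $\beta$ have
$p/2$ entries equal to $-1$ and the rest equal to $0$. The feasible
points of $(P)$ are $\beta+t{\bf 1}$, with $\ell_1$ norm
$(|1-t|+|t|)p/2$. Thus $\hat\beta=\beta+{\bf 1}$ is a solution. Its
error is $\sqrt p$, and the right side of (\ref{bound}) is
\[
\frac{2\sqrt{k/p}}{1-2k/p}\cdot\frac{p/2-k}{\sqrt k}=\sqrt p.
\]

\section{Recovery of Sparse Signals in Bounded Error}
\label{sec:bounded}

Noise changes only one step of the proof: the left side of
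(\ref{energy}) no longer vanishes and has to be bounded.

\begin{thm}\label{thm:noise}
Let $\beta\in\R^p$, $y=F\beta+z$ and $\delta+\theta<1$.
\begin{enumerate}
\item[\rm(i)] If $\|F^Tz\|_\infty\le\lambda$, then every solution of
$(DS)$ satisfies
\[
\|\hat\beta-\beta\|_2\le\frac{2\sqrt2}{D}\,k^{1/2}\lambda
+\frac{2\sqrt2(1-\delta)}{D}\,k^{-1/2}\|\beta_{-\max(k)}\|_1.
\]
\item[\rm(ii)] If $\|z\|_2\le\epsilon\le\eta$, then every solution of
$(P_1)$ satisfies
\[
\|\hat\beta-\beta\|_2\le\frac{\sqrt{2(1+\delta)}}{D}\,(\eta+\epsilon)
+\frac{2\sqrt2(1-\delta)}{D}\,k^{-1/2}\|\beta_{-\max(k)}\|_1.
\]
\end{enumerate}
\end{thm}

\noindent{\bf Proof of Theorem~\ref{thm:noise}.}
In both cases $\beta$ is feasible, so Proposition~\ref{prop:cone} and
(\ref{energy}) hold. Since $Fh=z-(y-F\hat\beta)$, we have
$\langle Fu,Fh\rangle\le\nu a$, where
\begin{align*}
\nu&=2\sqrt k\,\lambda
 &&\mbox{in (i), from }\langle Fu,Fh\rangle\le\|u\|_1\|F^TFh\|_\infty,\\
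\nu&=\sqrt{1+\delta}\,(\eta+\epsilon)
 &&\mbox{in (ii), from }\langle Fu,Fh\rangle\le\|Fu\|_2\|Fh\|_2.
\end{align*}
Now (\ref{energy}) gives $a\le(\nu+\theta b)/D$, and
\[
\|h\|_2\le\sqrt{a(2a+b)}\le\sqrt2\,(a+b)
\le\frac{\sqrt2\,\big(\nu+(1-\delta)b\big)}{D}. \qed
\]

\medskip\noindent{\bf Remarks:}
\begin{enumerate}
\item Theorems 4.1 and 4.2 of \cite{CXZ} assume (\ref{old}), and the
latter also assumes that $\beta$ is $k$-sparse. With
$D'=1-\delta_{1.5k}-\theta_{k,1.5k}$, their constants are $2\sqrt3/D'$
and $C_0$ for $(DS)$, and $\sqrt2(1+\delta_{1.5k})/D'$ for $(P_1)$. By
(\ref{mono}) and (\ref{compare}), both theorems follow from
Theorem~\ref{thm:noise}.

\item A remark after Theorem 4.2 of \cite{CXZ} states, without proof, a
bound for general $\beta$ whose second coefficient is
$\theta_{k,1.5k}C_0$. The factor $\theta_{k,1.5k}$ there is not correct.
In the example of Section~\ref{sec:noiseless}, with $k$ even, we have
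$\delta_{1.5k}=1.5k/p$ and $\theta_{k,1.5k}=\sqrt{1.5}\,k/p$. For
$\eta=\epsilon=0$ the stated bound tends to $\sqrt{3k}$ as $p\to\infty$,
while the error is $\sqrt p$. Part (ii) proves the bound with that
factor removed.
\end{enumerate}

\subsection*{Consequence for mutual incoherence}

Suppose the columns of $F$ are unit vectors whose pairwise inner
products have magnitude at most $M$. Then
\[
|\langle Fc,Fc'\rangle-\langle c,c'\rangle|
\le M\sum_{i\ne j}|c_i||c'_j|,
\]
and the Cauchy--Schwarz inequality gives the familiar bounds
$\delta\le(k-1)M$ and $\theta\le kM$. If $\beta$ is $k$-sparse and
$(2k-1)M<1$, then Theorem~\ref{thm:noise}(ii) yields
\[
\|\hat\beta-\beta\|_2\le
\frac{\sqrt{2(1+(k-1)M)}}{1-(2k-1)M}\,(\eta+\epsilon).
\]
This contains the coherence theorem of \cite{CXZ}. Stable recovery under
the condition $(2k-1)M<1$ is due to Cai, Wang and Xu \cite{CWXstable}.

\section{Recovery of Sparse Signals in Gaussian Noise}\label{sec:gauss}

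The Gaussian case reduces to the bounded one, as in \cite{CT07,CXZ}. Let
$z\sim N(0,\sigma^2I_n)$, let the columns of $F$ be unit vectors, and
assume $\delta+\theta<1$. Each entry of $F^Tz$ is $N(0,\sigma^2)$. For
$t=\sqrt{2\log p}$, the union bound and the normal tail estimate give
\[
P\big(\|F^Tz\|_\infty>\sigma t\big)
\le\frac{2p\,e^{-t^2/2}}{t\sqrt{2\pi}}=\frac1{\sqrt{\pi\log p}}.
\]
So the bound of Theorem~\ref{thm:noise}(i), with
$\lambda=\sigma\sqrt{2\log p}$, holds with probability at least
$1-1/\sqrt{\pi\log p}$. Likewise the bound of
Theorem~\ref{thm:noise}(ii), with
$\eta=\epsilon=\sigma\sqrt{n+2\sqrt{n\log n}}$, holds with probability
at least $P(\chi_n^2\le n+2\sqrt{n\log n})$.

\medskip\noindent{\bf Remark:}
These are the two events used in \cite{CXZ}, and their probabilities are
a separate matter from the recovery theorems proved above. The $\chi^2$
probability is shown there to be at least $1-1/n$. For the first event,
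the failure probability printed there is half of ours, which corresponds
to counting one tail of the normal distribution. We claim only the
two-sided bound.

\begin{thebibliography}{99}

\bibitem{Bhatia} R. Bhatia, {\it Matrix Analysis}, Springer, 1997,
Chapter IV.

\bibitem{CWXshift} T. T. Cai, L. Wang and G. Xu, Shifting inequality and
recovery of sparse signals, {\it IEEE Trans. Signal Process.} 58 (2010),
1300--1308.

\bibitem{CWXstable} T. T. Cai, L. Wang and G. Xu, Stable recovery of
sparse signals and an oracle inequality, {\it IEEE Trans. Inform.
Theory} 56 (2010), 3516--3522.

\bibitem{CWXnew} T. T. Cai, L. Wang and G. Xu, New bounds for restricted
isometry constants, {\it IEEE Trans. Inform. Theory} 56 (2010),
4388--4394.

\bibitem{CXZ} T. T. Cai, G. Xu and J. Zhang, On recovery of sparse
signals via $\ell_1$ minimization, arXiv:0805.0149 (2008). Statements
and numbering refer to this version.

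\bibitem{CZ13} T. T. Cai and A. Zhang, Compressed sensing and affine
rank minimization under restricted isometry, {\it IEEE Trans. Signal
Process.} 61 (2013), 3279--3290; arXiv:1304.3531.

\bibitem{CZ14} T. T. Cai and A. Zhang, Sparse representation of a
polytope and recovery of sparse signals and low-rank matrices, {\it IEEE
Trans. Inform. Theory} 60 (2014), 122--132; arXiv:1306.1154.

\bibitem{CRT} E. J. Cand\`es, J. Romberg and T. Tao, Stable signal
recovery from incomplete and inaccurate measurements, {\it Comm. Pure
Appl. Math.} 59 (2006), 1207--1223.

\bibitem{CT05} E. J. Cand\`es and T. Tao, Decoding by linear
programming, {\it IEEE Trans. Inform. Theory} 51 (2005), 4203--4215.

\bibitem{CT07} E. J. Cand\`es and T. Tao, The Dantzig selector:
statistical estimation when $p$ is much larger than $n$, {\it Ann.
Statist.} 35 (2007), 2313--2351.

\bibitem{GHU} M. Gaudioso and J.-B. Hiriart-Urruty, Deforming
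$\|\cdot\|_1$ into $\|\cdot\|_\infty$ via polyhedral norms: a pedestrian
approach, {\it SIAM Review} 64 (2022).

\bibitem{XX} G. Xu and Z. Xu, On the $\ell_1$-norm invariant convex
$k$-sparse decomposition of signals, arXiv:1305.6021 (2013).

\bibitem{YZJZZ} T. Yang, L. Zhang, R. Jin, S. Zhu and Z.-H. Zhou, A
simple homotopy proximal mapping algorithm for compressive sensing,
arXiv:1412.1205 (2014).

\end{thebibliography}

\end{document}
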